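# Per-Sample Clipping Needs Nearly $d^{3/2}$ Samples for Worst-Case Private Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Private training usually bounds the contribution of each sample, sums the contributions, and adds Gaussian noise. Many bounding rules have been proposed, including clipping, normalization, non-monotonic weights and learned preconditioners. We determine, up to a factor $d^{o(1)}$, what the best such rule can achieve for linear classification in $\mathbb R^d$ with margin $d^{-\log d}$.

We allow any per-sample map, chosen afresh from all earlier noisy sums, and any output classifier. We assume polynomial size, Poisson or full batches, noise multipliers bounded below, and a bounded privacy budget $\mu$. Every such algorithm needs $d^{3/2-o(1)}/\mu$ samples in the worst case to beat random guessing by a constant. The exponential mechanism needs only $O(d\log^2d/\epsilon)$ samples, and the standard calibration has $\mu=O(\epsilon)$. Hence no weight function makes this form of training sample-optimal.

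A polynomial-time algorithm that normalizes samples in a learned metric attains the exponent $3/2$. The same proofs give sample complexity $d^{3\pm o(1)}/\epsilon^2$ under fully interactive local privacy, for $d^{-O(1)}\le\epsilon\le1$.

## 1 Introduction

DP-SGD (Abadi et al. 2016) and its variants read the data only through noisy sums of the form

$$\sum_{i\in\mathcal B_t}w_{t,i}\,\nabla\mathcal L(\theta_t,z_i)+\mathcal N(0,\sigma^2I),$$

where the weight $w_{t,i}$ keeps each summand in the unit ball. The weights strongly affect accuracy. Bu et al. (2022) and Yang et al. (2022) replaced clipping by normalization. Xia et al. (2023) argued that normalization overweights small gradients and proposed DP-PSAC, whose weight is non-monotonic. Their convergence bound retains a non-vanishing term, and they suggested data-driven weight functions as the next step.

These works leave a common question open. If the weight function could be designed perfectly, using everything learned so far, would per-sample clipping be as accurate as the best private algorithm?

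We show that it would not, even for linearly separable data. Our contributions are the following.

- **A lower bound for all weight functions.** Under Assumption 2 below, every algorithm built from noisy per-sample sums needs $d^{3/2-o(1)}/\mu$ samples to learn halfspaces with margin $d^{-\log d}$. The loss, architecture, optimizer and preconditioner are arbitrary. Unrestricted private algorithms need only nearly linearly many samples.
- **A matching algorithm.** Normalization in a learned metric reaches constant error from $O(d^{3/2}\sqrt{\log(e/\gamma)}/\mu)$ samples, for every margin $\gamma$ and every $\mu\le1$.
- **The local complexity of halfspaces.** At margin $d^{-\log d}$ and for $d^{-O(1)}\le\epsilon\le1$, locally private learning takes $d^{3\pm o(1)}/\epsilon^2$ users. The lower bound permits full interaction. The upper bound uses one bit per user.

## 2 Related Work

**Clipping rules.** Besides the rules above, there are adaptive thresholds (Andrew et al. 2021) and coordinate-wise methods (Pichapati et al. 2019; Asi et al. 2021). Song et al. (2021) and Koloskova, Hendrikx, and Stich (2023) prove that ordinary clipping is biased. Sun, Suresh, and Menon (2023) show that DP-SGD suffers on poorly centered features, and they repair it by preprocessing. These lower bounds concern specific updates. For Lipschitz convex losses on a Euclidean ball, noisy gradient descent is nearly minimax optimal (Bassily, Smith, and Thakurta 2014). Its classification guarantee, however, is polynomial in the inverse margin.

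**Conditioning.** Private covariance estimation in spectral norm needs about $d^{3/2}$ samples (Kamath, Mouzakis, and Singhal 2022). Other tasks can avoid this cost by never releasing a preconditioner (Brown et al. 2021). A lower bound for preconditioning therefore does not give a lower bound for learning. Chen et al. (2025) reweight samples through a learned normalization matrix for private regression. Ene et al. (2025) give an efficient private rescaled perceptron that violates $\tilde O(d^2/\epsilon)$ constraints.

**Restricted privacy models.** Halfspaces are locally learnable with polynomially many samples (Dunagan and Vempala 2008; Kasiviswanathan et al. 2011), but only with interaction (Daniely and Feldman 2019). To our knowledge, earlier lower bounds for interactive local learning of halfspaces do not exceed the order $d^2/\epsilon^2$ given by mean-estimation arguments (Duchi and Rogers 2019). Cheu and Ullman (2021) separate intermediate privacy models from the central model using selection and parity problems.

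**Borrowed ideas.** Our algorithm combines the second-order perceptron (Cesa-Bianchi, Conconi, and Gentile 2005) with rescaling (Dunagan and Vempala 2008; Dadush, Végh, and Zambelli 2020). The lower bound uses four known ideas:

- the passage from privacy to information cost (McGregor et al. 2010);
- almost-periodicity of convolutions (Croot and Sisask 2010), of which Lemma 2 is an analogue;
- the degrees of freedom of convex projection (Meyer and Woodroofe 2000);
- the integration by parts behind the van Trees inequality (Gill and Levit 1995) and the score attack (Cai, Wang, and Zhang 2023).

The main new ingredients are the hard distribution and the recursion in Lemma 1.

## 3 Preliminary

### 3.1 Notations and Definitions

A record is $z=(x,y)$ with $x\in\mathbb R^d\setminus\{0\}$ and $y\in\{\pm1\}$. A dataset consists of $n$ independent records from one distribution. The error of a classifier $f$ is $\mathrm{err}(f)=\Pr[f(x)\ne y]$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean, Frobenius and nuclear norms. The corank of an orthogonal projection is the dimension of its kernel. Logarithms are natural unless a base is shown.

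**Definition 1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in E]\le e^\epsilon\Pr[\mathcal M(X')\in E]+\delta$ for all events $E$ and all datasets $X,X'$ that differ in one record. It is $\epsilon$-DP if $\delta=0$.

**Definition 2 (Clipping algorithm).** Fix a number of steps $T$, a dimension $p$, sampling rates $q_t\in(0,1]$ and noise multipliers $\sigma_t>0$. At step $t$, the algorithm chooses a measurable map $\psi_t$ from records to the unit ball of $\mathbb R^p$. The choice may depend arbitrarily on public coins and on $Y_1,\dots,Y_{t-1}$. Each record joins the batch $\mathcal B_t$ independently with probability $q_t$, and the algorithm observes

$$Y_t=\sum_{i\in\mathcal B_t}\psi_t(z_i)+\mathcal N(0,\sigma_t^2I_p).$$

Its transcript is $\Pi=(Y_1,\dots,Y_T)$. Its budget is $\mu=(\sum_tq_t^2/\sigma_t^2)^{1/2}$, and we set $n_{\rm eff}=n\mu$.

**Definition 3 (Local protocol).** Each of $n$ users holds one record. Users broadcast finitely many bits in total. Each bit is computed from the sender's record, private and public coins, and earlier messages. A user may speak many times. For every value of the public coins, the transcript $\Pi$ is $\epsilon$-DP. We set $n_{\rm eff}=\epsilon\sqrt n$.

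In both models, the output is any classifier determined by the transcript and the public coins.

### 3.2 Assumptions

**Assumption 1 (Margin $\gamma$).** Some unit vector $\theta^*$ satisfies $y\langle\theta^*,x\rangle\ge\gamma\|x\|$ almost surely.

**Assumption 2 (Polynomial size and bounded budget).** For a constant $\kappa\ge1$, a clipping algorithm has $n,T,p\le d^\kappa$, $\sigma_t\ge1/\kappa$ and $\mu\le\kappa$. A local protocol has $n\le d^\kappa$ and $\epsilon\le\kappa$.

Assumption 2 does not limit the computation spent on choosing $\psi_t$ or the classifier.

### 3.3 Review: Per-Sample Weight Functions

Let $u$ be the gradient of a record at the current model. DP-SGD, Auto-S/NSGD and DP-PSAC use, respectively,

$$\psi_t=\frac{u}{\max(\|u\|,C)},\qquad\psi_t=\frac{u}{\|u\|+r},\qquad\psi_t=\frac{u}{\|u\|+r/(\|u\|+r)}.$$

With Poisson batches, all three are clipping algorithms. So are their combinations with momentum, Adam, quantile tracking, and centers or preconditioners learned from noisy sums. The calibration $\sigma\ge c_2q\sqrt{T\log(1/\delta)}/\epsilon$, used by Abadi et al. (2016) and Xia et al. (2023), is equivalent to $\mu\le\epsilon/(c_2\sqrt{\log(1/\delta)})$.

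## 4 Motivation

This section is heuristic and is not used in the proofs.

### 4.1 Weights Cannot Remove an Unknown Offset

Xia et al. (2023) illustrate DP-PSAC on two Gaussian classes. Place this example in $\mathbb R^b$, with class means $\pm v$. Split the population into $b$ groups, add a large group-specific offset to each feature vector, and append a one-hot encoding of the group. A linear classifier can cancel the offsets with one coefficient per group.

Each gradient is now dominated by its offset, so normalization leaves almost no label signal. To see a coordinate of $v$, the learner must first subtract the offsets in that coordinate. A group contains about $n/b$ records, so the transcript carries about $(n\mu/b)^2$ nats on its offset. Handling all $b$ coordinates suggests $n\mu\gtrsim b^{3/2}$.

### 4.2 One Table of Offsets Is Not Enough

The learner can divide the work by assigning a few coordinates to each set of groups. We prevent this by giving each record many independent group labels and adding all the corresponding offsets. A direction is then visible in a record only if the learner knows every one of that record's offsets in that direction.

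The remaining difficulty is that the learner need not acquire coordinates. It can acquire arbitrary nonlinear, joint information about the offsets. Lemma 1 below handles all such information at once.

## 5 Limits of Per-Sample Clipping

**Theorem 1.** Fix $\kappa\ge1$ and $\beta\in(0,1/10]$, and let $d\ge d_0(\kappa,\beta)$. For every clipping algorithm or local protocol satisfying Assumption 2, there is a distribution with margin $\gamma=d^{-\log d}$ on which its output $\hat f$ satisfies

$$\mathbb E\,\mathrm{err}(\hat f)\ge\Big(\frac12-d^{-\beta/3}\Big)\min\Big(1,\frac{d^{3/2-6\beta}}{n_{\rm eff}}\Big).$$

We describe the hard distribution and the main lemma here. All proofs are in the appendices. Set

$$b=\lfloor(d-1)^{1/(1+\beta)}\rfloor,\qquad k=\lfloor\beta\log_2b\rfloor,\qquad K=2^k-1,$$

$$R=\lfloor b^{1-2\beta}\rfloor,\qquad B=b^{1-7\beta},\qquad\lambda=b^{-\beta}.$$

A *source* produces an index list $H$ and a vector $Z\in\mathbb R^b$. A level-0 source produces the empty list and $Z\sim\mathcal N(0,I)$.

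A level-$l$ source consists of two independently constructed level-$(l-1)$ sources and one new *table*. The table holds $b$ offsets $g_1,\dots,g_b$, drawn once, independently and uniformly from $[-b^{3l},b^{3l}]^b$. To sample, draw $(H',Z')$ and $(H'',Z'')$ from the two smaller sources, draw $h$ uniformly from $[b]$, and output

$$H=(H',h,H''),\qquad Z=Z'+g_h+Z''.$$

A level-$l$ source thus has $2^l-1$ tables. Writing $g_{j,h}$ for entry $h$ of table $j$, we have $Z=\sum_jg_{j,H_j}+\mathcal N(0,2^lI)$.

Let $G$ denote the $K$ tables of a level-$k$ source, and let $v\in\mathbb R^b$. The distribution $\mathcal D_{G,v}$ draws a uniform label $y$, a pair $(H,Z)$ and $\zeta\sim\mathcal N(0,I)$ independently, and sets

$$x=\big(e_{H_1},\dots,e_{H_K},\;Z+2^{k/2}(\zeta+yv)\big).$$

This vector has $2^kb\le d-1$ coordinates. We pad it with zeros.

For a bounded function $\psi(H,u)$ with values in a Hilbert space, define its *shift derivative*

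$$J\psi=\nabla_u\,\mathbb E\,\psi(H,Z+u)\big|_{u=0}.$$

The tables are held fixed in this expectation.

**Lemma 1.** Let $0\le l\le k$. Let $\psi$ take values in the unit ball of a separable Hilbert space, and suppose it does not depend on the tables of a level-$l$ source. With probability at least $1-(2^l-1)e^{-bB}$ over those tables, some orthogonal projection $P$ on $\mathbb R^b$, of corank at most $(2^l-1)R$, satisfies

$$\|(J\psi)P\|_F\le\lambda^l.$$

The exponent $bB$ is nearly $b^2$. The conclusion therefore survives when $\psi$ is chosen using almost $b^2$ nats of information about the tables. We show that the transcript carries less information than this. Its likelihood is then nearly constant in all but $o(b)$ directions of $v$.

**Remark 1.** Under $\mathcal D_{G,v}$, the log-odds of $y$ given $x$ are linear in $x$. When $n_{\rm eff}\le d^{3/2-6\beta}$, the proof therefore also gives error $1/2-o(1)$ on a well-specified logistic model whose Bayes error is $o(1)$.

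**Remark 2.** Theorem 1 is asymptotic and concerns worst-case, ill-conditioned data. It does not cover public data from the same distribution, nonlinear operations on several records, or privacy analyses that permit a larger $\mu$ by hiding the noisy sums.

## 6 Per-Sample Normalization in a Learned Metric

The following algorithm normalizes each misclassified record in a metric that it updates at every step.

**Algorithm 1.** Input: a step size $\eta$ and a number of steps $T$.

1. Set $A_1=I$ and $w_1=0$.
2. For $t=1,\dots,T$:
   - For a record $(x,y)$, put $u=yA_tx/\|A_tx\|$ and $\psi_t(x,y)=\mathbf 1\{\langle w_t,u\rangle\le0\}\,(u,uu^\top)/\sqrt2$.
   - Obtain a private unbiased estimate $(\hat c_t,\hat C_t)$ of the mean of $\sqrt2\,\psi_t$, and symmetrize $\hat C_t$.
   - Set $A_{t+1}=e^{-\eta\hat C_t/2}A_t$.
   - Let $w_{t+1}$ be the projection of $e^{-\eta\hat C_t/2}(w_t+\eta\hat c_t)$ onto the unit ball.
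3. Draw $t$ uniformly from $[T]$ and output $x\mapsto\mathrm{sign}\langle A_t^\top w_t,x\rangle$.

The *clipping version* uses full batches, $T=n^2$, $\sigma_t=\sqrt T/\mu$, and the estimate $\sqrt2\,Y_t/n$.

The *local version* uses $T=n$ and a one-bit form of the randomizer of Duchi, Jordan, and Wainwright (2018). Given a public standard Gaussian vector $\xi_t$, user $t$ sends a sign $o_t$ with mean

$$\tanh(\epsilon/2)\,\|\psi_t(z_t)\|\,\mathrm{sign}\langle\psi_t(z_t),\xi_t\rangle.$$

The estimate is $\sqrt\pi\,o_t\xi_t/\tanh(\epsilon/2)$.

### 6.1 Privacy Guarantee

**Theorem 2.** The clipping version has budget $\mu$ and is $(2\mu^2+2\mu\sqrt{2\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$. The local version is a local protocol with parameter $\epsilon$.

### 6.2 Convergence Guarantee

**Theorem 3.** Suppose Assumption 1 holds and $\mu,\epsilon\le1$. With the step size given in Appendix B.3, both versions satisfy

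$$\mathbb E\,\mathrm{err}(\hat f)\le C\,\frac{d^{3/2}\sqrt{\log(e/\gamma)}}{n_{\rm eff}}+C\,\frac{d\log(e+n/d)}n$$

for an absolute constant $C$. The second term is absent in the local version.

**Corollary 1.** Fix $\kappa\ge3$. Let $n\le d^{\kappa/2}$, $\mu,\epsilon\le1$ and $\gamma=d^{-\log d}$. In either model, the best worst-case error under Assumption 2 equals $\min(1,d^{3/2}/n_{\rm eff})$ up to a factor $d^{o(1)}$. An unrestricted $\epsilon$-DP algorithm achieves error $O(d\log^2d/(n\epsilon))$.

| Algorithms | Samples needed | Samples sufficient |
|---|---|---|
| Clipping, with any weight function | $d^{3/2-o(1)}/\mu$ | $O(d^{3/2}\log d/\mu)$ |
| Local, fully interactive | $d^{3-o(1)}/\epsilon^2$ | $O(d^3\log^2d/\epsilon^2)$ |
| Unrestricted $\epsilon$-DP (known) | | $O(d\log^2d/\epsilon)$ |

*Table 1: Samples for error $1/4$ at margin $d^{-\log d}$, with $d^{-O(1)}\le\mu,\epsilon\le1$. The lower bounds use Assumption 2.*

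## 7 Conclusion

A data-driven weight function can give vanishing error on separable data, with only logarithmic dependence on the margin. Under Assumption 2, no weight function can remove a further factor $d^{1/2-o(1)}$ in the worst-case sample size. Removing it requires a different way of accessing the data or of accounting for privacy. We leave open whether the $d^{o(1)}$ gap in our bounds can be closed, and whether the lower bound for clipping holds at inverse-polynomial margin.

## Appendix A: Prerequisite Lemmas

In Appendices A and B.1, $b$ is sufficiently large and implicit constants depend only on $\kappa$ and $\beta$. In particular, $b\ge d^{1-\beta}$, so $n,T,p\le b^{2\kappa}$. All functions are measurable.

We use one Gaussian fact repeatedly. If $\psi$ is bounded and Hilbert-valued and $\zeta\sim\mathcal N(0,I_b)$, then $u\mapsto\mathbb E\psi(u+\zeta)$ is smooth, with derivative $\mathbb E[\psi(u+\zeta)\zeta^\top]$. Bessel's inequality gives

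$$\|\nabla\mathbb E\psi(u+\zeta)\|_F^2\le\mathbb E\|\psi(u+\zeta)\|^2.\tag{1}$$

The Gaussian width of a finite set $\mathcal S$ is $\omega(\mathcal S)=\mathbb E\max_{a\in\mathcal S}\langle\zeta,a\rangle$, where $\zeta$ is standard Gaussian on a finite-dimensional subspace containing $\mathcal S$.

**Lemma 2.** Let $g_1,\dots,g_b$ be independent and uniform on $[-M,M]^b$. Let $\mathcal I$ and $\mathcal U\subset[-M/b,M/b]^b$ be finite sets with $1+2\log|\mathcal I|+b^{-1}\log|\mathcal U|\le B$. For a fixed function $\chi$ with values in the unit ball of a separable Hilbert space, put

$$\varphi(i,u)=\frac1b\sum_{h=1}^b\chi(h,i,u+g_h).$$

With probability at least $1-e^{-bB}$, the set $\mathcal S=\varphi(\mathcal I\times\mathcal U)$ satisfies $\omega(\mathcal S)\le2\sqrt B$.

*Proof.* First suppose the Hilbert space is finite-dimensional. Let $U$ be uniform on $[-M-M/b,M+M/b]^b$. For $u\in\mathcal U$, the density of $u+g_h$ is at most $(1+1/b)^b\le e$ times that of $U$. For $s>0$, define

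$$\Lambda(\zeta)=\sum_{h=1}^b\log\sum_{i\in\mathc I}\mathbb E_U\,e^{s\langle\zeta,\chi(h,i,U)\rangle}.$$

For fixed $\zeta,i,u$, independence of the offsets gives $\mathbb E_ge^{sb\langle\zeta,\varphi(i,u)\rangle}\le e^{b+\Lambda(\zeta)}$. Summing over $(i,u)$,

$$\mathbb E_g\exp\Big(sb\max_{a\in\mathcal S}\langle\zeta,a\rangle-\Lambda(\zeta)\Big)\le e^b|\mathcal I||\mathcal U|.$$

Concavity of the logarithm gives $\mathbb E_\zeta\Lambda\le b(\log|\mathcal I|+s^2/2)$. Average the last display over $\zeta$, and apply Jensen's inequality and the hypothesis on $B$. This yields

$$\mathbb E_g\,e^{sb\,\omega(\mathcal S)}\le e^{b(B+s^2/2)}.$$

In infinite dimension, the same bound follows by projecting onto finitely many basis vectors and using Fatou's lemma. Markov's inequality with $s=2\sqrt B$ completes the proof. ∎

**Lemma 3.** Let $\mathcal S$ be a finite subset of a Hilbert space, and let $\tau>0$. There is a smooth map $\rho$ from that space into $\mathrm{conv}(\mathcal S)$ such that, for all $a$,

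$$\|\nabla\rho(a)\|_F^2\le\frac{\omega(\mathcal S)}\tau,\qquad\|a-\rho(a)\|\le\sqrt{\tau\,\omega(\mathcal S)}+\mathrm{dist}(a,\mathcal S).$$

*Proof.* Let $\mathrm{proj}$ be the metric projection onto $\mathrm{conv}(\mathcal S)$. Set $\rho(a)=\mathbb E\,\mathrm{proj}(a+\tau\zeta)$, where $\zeta$ is standard Gaussian on the span of $\mathcal S$. The projection is the 1-Lipschitz gradient of a convex function, so $0\preceq\nabla\rho\preceq I$. By Gaussian integration by parts,

$$\|\nabla\rho\|_F^2\le\mathrm{tr}\,\nabla\rho=\tau^{-1}\mathbb E\langle\zeta,\mathrm{proj}(a+\tau\zeta)\rangle\le\omega(\mathcal S)/\tau.$$

Let $a\in\mathcal S$ and $a'=\mathrm{proj}(a+\tau\zeta)$. The inequality $\langle a+\tau\zeta-a',a-a'\rangle\le0$ gives

$$\mathbb E\|a'-a\|^2\le\tau\,\mathbb E\langle\zeta,a'-a\rangle\le\tau\,\omega(\mathcal S).$$

This proves the second claim on $\mathcal S$. It extends to all $a$ because $a\mapsto a-\rho(a)$ is 1-Lipschitz. ∎

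**Proof of Lemma 1.** The case $l=0$ is (1). Let $l\ge1$. Call the source of $(H',Z')$ *outer* and the source of $(H'',Z'')$ *inner*. Write $J'$ and $J''$ for their shift derivatives. Define

$$\varphi(H'',u)=\mathbb E_{H',Z',h}\,\psi\big((H',h,H''),\,Z'+g_h+u\big).$$

Then $J\psi=J''\varphi$ and $\|\varphi\|\le1$. By (1), $\varphi$ is smooth and 1-Lipschitz in $u$. It does not depend on the inner tables.

*Step 1: the outer tables.* Condition on the new table and the inner tables. Define

$$\psi^+(H',u)=\Big[(h,H'',Z'')\mapsto\psi\big((H',h,H''),\,u+g_h+Z''\big)\Big].$$

Its values lie in the unit ball of the Hilbert space of square-integrable functions of $(h,H'',Z'')$. It does not depend on the outer tables, so the induction hypothesis applies. Except with probability $(2^{l-1}-1)e^{-bB}$, some projection $P_1$ of corank at most $(2^{l-1}-1)R$ satisfies

$$\mathbb E\|\nabla\varphi(H'',Z'')P_1\|_F^2\le\|(J'\psi^+)P_1\|_F^2\le\lambda^{2(l-1)}.\tag{2}$$

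The first inequality is Jensen's inequality over $h$.

*Step 2: the new table.* Condition on the outer tables. Let $\mathcal Q=[-b^{3l-1},b^{3l-1}]^b$. A grid gives a Euclidean $(1/b)$-net $\mathcal U\subset\mathcal Q$ with $\log|\mathcal U|=O(b\log^2b)$. The set $\mathcal I$ of possible lists $H''$ has $\log|\mathcal I|\le b^\beta\log b=o(B)$. Hence Lemma 2 applies with $M=b^{3l}$. Except with probability $e^{-bB}$, the set $\mathcal S=\varphi(\mathcal I\times\mathcal U)$ has width at most $2\sqrt B$.

Take $\rho$ from Lemma 3 with $\tau=R^{-1/2}$. We have $(4B/R)^{1/4}=O(b^{-5\beta/4})\le\lambda/4$ and $1/b\le\lambda/4$. On the event above, therefore,

$$\|\nabla\rho\|_F\le\frac\lambda4\sqrt R\quad\text{everywhere},\qquad\|\varphi-\rho\circ\varphi\|\le\frac\lambda2\quad\text{on }\mathcal I\times\mathcal Q.\tag{3}$$

Write $\varphi=\rho\circ\varphi+\varphi_1+\varphi_2$, where $\varphi_1$ is $\varphi-\rho\circ\varphi$ clipped to norm $\lambda/2$. Then $\|\varphi_2\|\le2$. Under (3), $\varphi_2$ vanishes on $\mathcal I\times\mathcal Q$.

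*Step 3: the inner tables.* Condition on the outer tables and the new table, which fixes $\varphi_1$. Apply the induction hypothesis to $2\varphi_1/\lambda$. Except with probability $(2^{l-1}-1)e^{-bB}$, some projection $P_2$ of corank at most $(2^{l-1}-1)R$ satisfies

$$\|(J''\varphi_1)P_2\|_F\le\lambda^l/2.\tag{4}$$

*Step 4: combining the bounds.* The three events all hold except with probability $(2^l-1)e^{-bB}$. Suppose they hold. The chain rule, the inequality $\|XY\|_*\le\|X\|_F\|Y\|_F$, and (2)–(3) give

$$\|J''(\rho\circ\varphi)P_1\|_*=\big\|\mathbb E[\nabla\rho(\varphi)\,\nabla\varphi\,P_1]\big\|_*\le\sqrt R\,\lambda^l/4.$$

For an operator of nuclear norm $N$, the singular values after the first $R$ are each at most $N/R$. Their squares therefore sum to at most $N^2/R$. Hence some projection $P_3$ of corank at most $R$ satisfies

$$\|J''(\rho\circ\varphi)P_1P_3\|_F\le\lambda^l/4.\tag{5}$$

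Each coordinate of $Z''$ is a sum of offsets, of total size at most $Kb^{3l-3}$, plus a Gaussian of variance at most $b$. Thus $\Pr[Z''\notin\mathcal Q]\le e^{-b}$, and (1) gives

$$\|J''\varphi_2\|_F\le2e^{-b/2}\le\lambda^l/4.\tag{6}$$

Let $P$ project onto the intersection of the ranges of $P_1,P_2,P_3$. Its corank is at most $(2^l-1)R$, and $P=P_2P=P_1P_3P$. Adding (4), (5) and (6) gives $\|(J\psi)P\|_F\le\lambda^l$. ∎

For a function $f$ of a record, write $\bar f(v)=\mathbb E_{\mathcal D_{G,v}}f$. Put $\Delta=\exp(-\beta^2\log^2b)$.

**Lemma 4.** Let $\mathcal F$ be a fixed finite list of functions from records to $[-1,1]$. With probability at least $1-Ke^{-bB}$ over $G$, some projection $P$ of corank at most $b^{1-\beta}$ satisfies

$$\|P\nabla\bar f(v)\|\le\sqrt{|\mathcal F|}\,\Delta\,e^{\|v\|^2/2}\qquad\text{for all }f\in\mathcal F\text{ and }v\in\mathbb R^b.\tag{7}$$

*Proof.* Let $\Psi(H,u,y)$ be the vector $(f)_{f\in\mathcal F}/\sqrt{|\mathcal F|}$, evaluated at the record with indices $H$, last block $u$ and label $y$. Apply Lemma 1 at level $k$ to the $L^2$-valued function

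$$\psi(H,u)=\big[(y,\zeta)\mapsto\Psi(H,u+2^{k/2}\zeta,y)\big].$$

Let $J(y,\zeta)$ be the shift derivative of its $(y,\zeta)$ component. We obtain $P$ of corank at most $KR\le b^{1-\beta}$ with $\mathbb E\|J(y,\zeta)P\|_F^2\le\lambda^{2k}$. A Gaussian change of measure gives

$$\nabla\bar\Psi(v)=2^{k/2}\,\mathbb E[yJ(y,\zeta+yv)]=2^{k/2}\,\mathbb E\big[yJ(y,\zeta)\,e^{y\langle v,\zeta\rangle-\|v\|^2/2}\big].$$

By Cauchy–Schwarz, $\|\nabla\bar\Psi(v)P\|_F\le2^{k/2}\lambda^ke^{\|v\|^2/2}$. Finally, $2^{k/2}\lambda^k\le\Delta$, because $k=\beta\log b/\log2+O(1)$. ∎

From now on, set

$$\alpha=\min\big(1,\,d^{3/2-6\beta}/n_{\rm eff}\big),\qquad z_0=(e_d,+1).$$

Training records are drawn from $(1-\alpha)\delta_{z_0}+\alpha\mathcal D_{G,v}$. We draw $v\sim\mathcal N(0,(\nu/b)I)$ independently of $G$, with $\nu=32(2\kappa+1)\log b$. Note that

$$\mathbb E\big[\|v\|e^{\|v\|^2/2}\big]=b^{O(1)}.\tag{8}$$

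We fix the public coins. All bounds below are uniform in their value.

In a local protocol, the probability of a transcript factors over the users. For every possible transcript, privacy lets us normalize the factors so that

$$\Pr[\Pi\mid z_1,\dots,z_n]=c(\Pi)\prod_{i=1}^nf_i(z_i),\qquad e^{-\epsilon}\le f_i\le1.\tag{9}$$

Each function $f_i$ is determined by $\Pi$.

**Lemma 5.** In both models, $I(G;\Pi)=O(b^{2-8\beta})$.

*Proof.* Fix $v$, and let $G$ and $G'$ differ in one offset. Their records can be coupled to differ with probability at most $\alpha/b$. We claim that their transcript laws satisfy

$$\mathrm{KL}=O\big(1+(\alpha n_{\rm eff}/b)^2\big).\tag{10}$$

*Local protocols.* Let $a_i$ and $a_i'$ be the means of $f_i$ under the two record laws. Put $X_i=a_i'/a_i-1$, so that $|X_i|\le(e^\epsilon-1)\alpha/b\le1/2$. By (9), $c(\Pi)a_i'\prod_{j\ne i}a_j$ is a probability distribution on transcripts. Hence $\mathbb EX_i=0$ under the first transcript law. It follows that

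$$\mathrm{KL}=-\sum_i\mathbb E\log(1+X_i)\le\sum_i\mathbb EX_i^2=O(n\epsilon^2\alpha^2/b^2).$$

*Clipping algorithms.* Consider two fixed datasets that differ in $N\ge1$ records. Consider one step, with parameters $q,\sigma$ and a common history. By convexity of KL, we may condition on which common records are sampled and subtract their sum.

Let $N'\sim\mathrm{Bin}(N,q)$ count the sampled records among those that differ. Given the sampling pattern, the divergence is at most $2N'^2/\sigma^2$. If $qN\ge1/2$, its mean is at most $6q^2N^2/\sigma^2$.

Suppose $qN<1/2$. Patterns with $N'\ge2$ contribute at most $4\mathbb E[N'(N'-1)]/\sigma^2\le4q^2N^2/\sigma^2$. Conditional on $N'\le1$, the two densities are

$$(1-\pi)\phi_0+\pi\phi_1\qquad\text{and}\qquad(1-\pi)\phi_0+\pi\phi_1',$$

with $\pi\le qN$. Here $\phi_0$ is the noise density, and $\phi_1,\phi_1'$ are mixtures of its translates by vectors of norm at most one. Bounding KL by $\chi^2$ gives

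$$2\pi^2\int\frac{(\phi_1-\phi_1')^2}{\phi_0}\le8q^2N^2(e^{1/\sigma^2}-1)=O(q^2N^2/\sigma^2).$$

The chain rule now bounds the transcript divergence by $O(\mu^2N^2)$. Averaging over the coupling gives $O(\mu^2(n\alpha/b)^2+\mu^2n\alpha/b)$. Since $\mu\le\kappa$, this proves (10).

Now $(\alpha n_{\rm eff})^2\le d^{3-12\beta}\le b^{3-9\beta}$, so (10) is $O(b^{1-9\beta})$. The vector $v$ and the $Kb$ offsets are independent. Therefore

$$I(G;\Pi)\le I(G;\Pi\mid v)\le\sum_{j,h}I(g_{j,h};\Pi\mid v,\text{ all other offsets})=O(Kb\cdot b^{1-9\beta}).$$

The lemma follows from $K\le b^\beta$. ∎

We next attach a list $\mathcal F(\Pi)$ of functions to each transcript. Put $D=\lfloor\beta^2\log b/(16\kappa)\rfloor$.

- The list always contains $(x,y)\mapsto y\hat f(x)$.
- For a local protocol, it also contains $f_1,\dots,f_n$ from (9).
- For a clipping algorithm, it also contains every monomial of degree at most $D$ in the $Tp$ coordinates of $(\psi_1,\dots,\psi_T)$.

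In both cases $|\mathcal F(\Pi)|\le b^{5\kappa D}$. Also, $b^{8\kappa D}\le\Delta^{-1/2}$.

Call $(\Pi,G)$ *good* if the conclusion of Lemma 4 holds for $\mathcal F(\Pi)$. In that case, let $P=P(\Pi,G)$ be a measurable choice of the projection. Otherwise set $P=0$. Then (7) holds for every pair $(\Pi,G)$, and $P$ does not depend on $v$ once $(\Pi,G)$ is given.

Let $L(\Pi\mid G,v)$ be the density of the transcript, and let $S=\nabla_v\log L$.

**Lemma 6.** In both models, $\mathbb E[\|v\|\,\|PS\|]\le1$.

*Proof.* For a local protocol, (9) gives $\|PS\|\le e^\epsilon\sum_i\|P\nabla\bar f_i(v)\|$. By (7) and (8), the expectation in the lemma is at most $b^{O(1)}\Delta^{1/2}\le1$.

Now consider a clipping algorithm. We must account for the reuse of records across steps. Let $Q_i$ be the experiment in which record $i$ is never sampled. Under $Q_i$, the vectors

$$\xi_t=\sigma_t^{-1}\Big(Y_t-\sum_{j\in\mathcal B_t\setminus\{i\}}\psi_t(z_j)\Big)$$

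are independent standard Gaussians, independent of $(G,v)$.

Condition on the other records and their sampling indicators. Restoring record $i$ with value $z$ multiplies the transcript density by $W_1(z)$, where for complex $s$ we define

$$W_s(z)=\prod_{t=1}^T\left[1-q_t+q_t\exp\left(\frac{s\langle\xi_t,\psi_t(z)\rangle}{\sigma_t}-\frac{s^2\|\psi_t(z)\|^2}{2\sigma_t^2}\right)\right]=\sum_{j\ge0}s^jW^{(j)}(z).$$

The density $L$ is multilinear in the laws of the $n$ records. Differentiating one law at a time gives

$$\mathbb E[\|v\|\,\|PS\|]=\mathbb E_{G,v}\int\|v\|\,\|P\nabla_vL\|\,d\Pi\le\sum_{i=1}^n\mathbb E_{Q_i}\big[\|v\|\,\|P\nabla\overline{W_1}(v)\|\big].\tag{11}$$

In the last gradient, the function $W_1$ is held fixed. Split it as $W_1=W^{\le D}+W^{>D}$ according to the index $j$.

*Low degrees.* The function $W^{(j)}$ is a homogeneous polynomial of degree $j$ in the coordinates of $(\psi_t(z))_t$. Its coefficients depend on $\xi=(\xi_t)_t$. The sum of their absolute values is at most the coefficient of $s^j$ in

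$$\exp\big(\kappa s\|\xi\|_1+\kappa^2s^2Tp/2\big).$$

Put $A=\kappa(\|\xi\|_1+Tp)$. Evaluating this series at $s=1/A$ bounds that coefficient by $eA^j$. Gaussian moment bounds give

$$\mathbb E_{Q_i}\sum_{j\le D}eA^j\le e(D+1)\big(\kappa Tp(1+\sqrt D)\big)^D\le b^{5\kappa D}.$$

Every monomial in $W^{\le D}$ belongs to $\mathcal F(\Pi)$. Since (7) holds for every $(\Pi,G)$, it also holds under $Q_i$. By (8), the low degrees contribute at most

$$n\,b^{8\kappa D}\Delta\,b^{O(1)}\le b^{O(1)}\Delta^{1/2}=o(1)$$

to (11).

*High degrees.* Fix $(G,v)$ and $z$. Given the past, the exponential in the $t$-th factor of $W_s(z)$ has mean $1$ and second absolute moment $\exp(|s|^2\|\psi_t(z)\|^2/\sigma_t^2)$. For $|s|=s_0$, successive conditioning gives

$$\mathbb E_{Q_i}|W_s(z)|^2\le\prod_t\big(1+q_t^2(e^{s_0^2/\sigma_t^2}-1)\big)\le\exp\big(e^{\kappa^2s_0^2}\big).$$

The last step uses convexity of the exponential, $\sigma_t\ge1/\kappa$ and $\mu\le\kappa$.

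Choose a constant $s_0=s_0(\kappa,\beta)\ge2$ such that $s_0^{-D}\le b^{-2\kappa-1}$. Cauchy's integral formula gives $\|W^{(j)}(z)\|_{L^2(Q_i)}=O(s_0^{-j})$. Hence

$$\|W^{>D}(z)\|_{L^2(Q_i)}=O(b^{-2\kappa-1}),$$

uniformly in $z$, $G$ and $v$.

For any bounded $f$, we have $\nabla\bar f(v)=\mathbb E[f\,y\zeta]$, so $\|\nabla\bar f(v)\|^2\le\mathbb E_{\mathcal D_{G,v}}f^2$. Apply this to $f=W^{>D}$ and use Fubini's theorem. The high degrees contribute $O(n\sqrt\nu\,b^{-2\kappa-1})=o(1)$ to (11). ∎

## Appendix B: Detailed Proofs for Results in the Main Paper

### B.1 The proof of Theorem 1

*The projection has small corank.* If $\Pi$ and $G$ were independent, Lemma 4 would bound the probability of a bad pair by $Ke^{-bB}$. Data processing for relative entropy and Lemma 5 therefore give

$$\Pr[(\Pi,G)\text{ is bad}]\le\frac{I(G;\Pi)+\log2}{bB-\log K}=O(b^{-\beta}).$$

Hence $\mathbb E\,\mathrm{tr}(I-P)=O(b^{1-\beta})$.

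*The signal lies almost entirely in the range of $P$.* Let $\phi$ be the density of $v$. For fixed $(\Pi,G)$, the function $L$ and its gradient are bounded in $v$. The divergence of the vector field $v\mapsto Pv\,\phi(v)L(\Pi\mid G,v)$ therefore integrates to zero. Integrating this identity over $(\Pi,G)$ gives

$$\frac b\nu\,\mathbb E\|Pv\|^2=\mathbb E\,\mathrm{tr}P+\mathbb E\langle v,PS\rangle.$$

Since $\mathbb E\|v\|^2=\nu$, Lemma 6 yields

$$\mathbb E\|(I-P)v\|^2\le\frac\nu b\big(\mathbb E\,\mathrm{tr}(I-P)+1\big)=O(b^{-\beta}\log b).\tag{12}$$

*The classifier has almost no advantage.* Let $a(v)=\mathbb E_{\mathcal D_{G,v}}[y\hat f(x)]$, with $\hat f$ held fixed, and let $v'=(I-P)v$. Integrating (7) along the segment from $v'$ to $v$ gives

$$|a(v)-a(v')|\le\Delta^{1/2}\|v\|e^{\|v\|^2/2}.$$

Given $H$ and $y$, the last block of $x$ equals $\sum_jg_{j,H_j}+2^{k/2}(yv+\zeta')$, where $\zeta'\sim\mathcal N(0,2I)$. Consequently,

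$$a(v')\le\mathrm{TV}\big(\mathcal N(v',2I),\mathcal N(-v',2I)\big)\le\|v'\|.$$

By (8) and (12), the expected error on $\mathcal D_{G,v}$ is

$$\frac{1-\mathbb Ea(v)}2\ge\frac12-O\big(b^{-\beta/2}\sqrt{\log b}\big).\tag{13}$$

*Enforcing the margin.* Except with probability $e^{-\Omega(b)}$, we have $\nu/2\le\|v\|^2\le2\nu$. For such $v$, let $\mathcal D'_{G,v}$ be $\mathcal D_{G,v}$ conditioned on

$$y\langle v,\zeta'\rangle\ge-\|v\|^2/2\qquad\text{and}\qquad\|\zeta'\|\le b.$$

This event fails with probability at most $e^{-\nu/32}+e^{-b}\le2b^{-2\kappa-1}$. Replacing $\mathcal D_{G,v}$ by $\mathcal D'_{G,v}$ in the $n$ training records and the test record therefore changes (13) by $O(1/b)$.

Let $\theta$ have coefficient $-\langle v,g_{j,h}\rangle$ on the one-hot coordinate $(j,h)$, equal $v$ on the last block, and vanish on the padding. Under $\mathcal D'_{G,v}$,

$$y\langle\theta,x\rangle=2^{k/2}\big(\|v\|^2+y\langle v,\zeta'\rangle\big)\ge\|v\|,\qquad\|\theta\|\le b^{3k+2}\|v\|,\qquad\|x\|\le b^{3k+1}.$$

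The vector $\theta+\|\theta\|e_d$ thus separates $(1-\alpha)\delta_{z_0}+\alpha\mathcal D'_{G,v}$ with margin at least $b^{-6k-3}/\sqrt2$. Since $\beta\le1/10$, we have $6k\le0.87\log b$. The margin is therefore at least $d^{-\log d}$.

The error on this mixture is at least $\alpha$ times the error on $\mathcal D'_{G,v}$. Average over the public coins and over $(G,v)$, and use $b\ge d^{1-\beta}$. Some fixed pair $(G,v)$ then has expected error at least $\alpha(1/2-d^{-\beta/3})$. ∎

For Remark 1, apply (13) with $\alpha=1$. The log-odds under $\mathcal D_{G,v}$ are $2^{-k/2}\langle\theta,x\rangle$. The Bayes error is at most $e^{-\|v\|^2/4}$, which is $o(1)$ when $\|v\|^2\ge\nu/2$.

### B.2 The proof of Theorem 2

Each $\psi_t$ has norm at most one. In the clipping version, $\sum_t\sigma_t^{-2}=\mu^2$ and each sum has sensitivity at most $2$. We use three facts from Bun and Steinke (2016):

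- The Gaussian mechanism with sensitivity $s$ and noise $\sigma$ is $s^2/(2\sigma^2)$-zCDP.
- The zCDP parameters add under adaptive composition.
- $\varrho$-zCDP implies $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-DP.

These give the claim with $\varrho=2\mu^2$.

In the local version, each user speaks once. Each sign has probability between $(1-\tanh(\epsilon/2))/2$ and $(1+\tanh(\epsilon/2))/2$. The ratio of these bounds is $e^\epsilon$. ∎

### B.3 The proof of Theorem 3

Constants in this section are absolute. Let $\mathcal D$ be the empirical distribution in the clipping version, where we condition on the dataset. Let $\mathcal D$ be the population distribution in the local version.

Given the past, $(\hat c_t,\hat C_t)$ is unbiased for $\sqrt2\,\mathbb E_{\mathcal D}\psi_t$. In the local version, this follows from $\mathbb E[\|\psi\|\,\mathrm{sign}\langle\psi,\xi\rangle\,\xi]=\sqrt{2/\pi}\,\psi$.

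Put $X_t=\|\hat c_t\|+\|\hat C_t\|_{\rm op}$. The norm of a standard Gaussian vector in $\mathbb R^d$ and the operator norm of a standard Gaussian $d\times d$ matrix are both subgaussian at scale $O(\sqrt d)$. Hence $\mathbb E[e^{X_t^2/V^2}\mid\text{past}]\le2$, where

$$V=C(1+\sigma_t\sqrt d/n)=O(\sqrt d/\mu)\quad\text{(clipping)},\qquad V=C\sqrt d/\epsilon\quad\text{(local)}.$$

Let $\Gamma=\log(e/\gamma)$, and choose $\eta=\sqrt{\Gamma/T}/V$. If $T<\Gamma$, the theorem is trivial. We may therefore assume $\eta V\le1$.

*Separators stay short.* Let $\theta\ne0$ satisfy $y\langle\theta,x\rangle\ge0$ almost surely. Define

$$\theta_t=A_t^{-\top}\theta,\qquad a_t=\frac{\theta_t}{\|\theta_t\|},\qquad\Phi_t=\log\|\theta_t\|+\frac12\|w_t-a_t\|^2.$$

Then $\theta_{t+1}=e^{\eta\hat C_t/2}\theta_t$. Projecting $w_{t+1}$ onto the unit ball cannot increase $\Phi_{t+1}$. It therefore suffices to bound the potential at $s=\eta$ along the path

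$$\theta(s)=e^{s\hat C_t/2}\theta_t,\qquad w(s)=e^{-s\hat C_t/2}(w_t+s\hat c_t).$$

The derivative of the potential at $s=0$ is

$$\tfrac12\big(1+\langle w_t,a_t\rangle\big)\,a_t^\top\hat C_ta_t-\langle a_t,\hat c_t\rangle+\langle w_t,\hat c_t\rangle-\tfrac12w_t^\top\hat C_tw_t.$$

Since $\|w_t\|\le1$ and $0\le\langle a_t,u\rangle\le1$, its conditional mean is at most

$$\mathbb E_{\mathcal D}\Big[\mathbf 1\{\langle w_t,u\rangle\le0\}\big(\langle a_t,u\rangle^2-\langle a_t,u\rangle+\langle w_t,u\rangle\big)\Big]\le0.$$

For $j\le2$ and $s\in[0,\eta]$, the $j$-th derivatives of $w(s)$ and $\theta(s)/\|\theta_t\|$ have norm at most $CX_t^je^{C\eta X_t}$. Also, $\|\theta(s)\|/\|\theta_t\|\ge e^{-\eta X_t}$. The second derivative of the potential is therefore at most $CX_t^2e^{C\eta X_t}$ in absolute value, and this has conditional mean $O(V^2)$. Taylor's theorem and summation over $t$ give

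$$\mathbb E\log\|A_{T+1}^{-\top}\theta\|\le\log\|\theta\|+\tfrac12+C\eta^2V^2T.\tag{14}$$

*Mistakes increase volume.* Complete $\theta^*$ to an orthonormal basis $\theta^*,u_2,\dots,u_d$. By Assumption 1, the $d$ vectors

$$\theta^*,\quad\theta^*+\gamma u_2,\quad\dots,\quad\theta^*+\gamma u_d$$

all satisfy the hypothesis of (14). Their norms are at most $\sqrt2$, and their determinant has absolute value $\gamma^{d-1}$. Hadamard's inequality and (14) give

$$\mathbb E\log\det A_{T+1}^{-1}\le d\,(\Gamma+C\eta^2V^2T)=O(d\Gamma).$$

On the other hand, $\log\det A_{T+1}^{-1}=\frac\eta2\sum_t\mathrm{tr}\,\hat C_t$. The conditional mean of $\mathrm{tr}\,\hat C_t$ is $\Pr_{\mathcal D}[y\langle A_t^\top w_t,x\rangle\le0]$, which bounds the error of iterate $t$. The expected error of the output on $\mathcal D$ is therefore

$$O\Big(\frac{d\Gamma}{\eta T}\Big)=O\big(dV\sqrt{\Gamma/T}\big)=O\big(d^{3/2}\sqrt\Gamma/n_{\rm eff}\big).$$

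This proves the local bound. For the clipping version, we use the relative deviation bound for classes of VC dimension $O(d)$ (Boucheron, Bousquet, and Lugosi 2005, Section 5.1):

$$\mathbb E\sup_f\big(\mathrm{err}(f)-2\,\widehat{\mathrm{err}}(f)\big)=O\big(d\log(e+n/d)/n\big).\tag{15}$$

Here $\widehat{\mathrm{err}}$ is the empirical error. Applying (15) to halfspaces completes the proof. ∎

### B.4 The proof of Corollary 1

Both versions of Algorithm 1 satisfy Assumption 2, since $T\le n^2\le d^\kappa$, $p=d+d^2\le d^\kappa$ and $\sigma_t\ge1$. Theorem 3 gives the upper bounds, because $\log(e/\gamma)=1+\log^2d$. Theorem 1, applied for arbitrarily small fixed $\beta$, gives the lower bounds.

The last claim is the standard private learner of Kasiviswanathan et al. (2011). Take a $(\gamma/2)$-net of the unit sphere with at most $(5/\gamma)^d$ points. One net point classifies every record correctly. Sample a net point with probability proportional to $\exp(-\epsilon n\,\widehat{\mathrm{err}}/2)$. This mechanism is $\epsilon$-DP and has expected empirical error $O(d\log(5/\gamma)/(n\epsilon))$. By (15), its expected population error is $O(d\log^2d/(n\epsilon))$. ∎
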